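# On the Exact Trade-off Between Local Privacy and Information Loss in Distribution Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomizing records before they are collected protects users, but makes the reconstructed distribution less accurate. For density estimation under local differential privacy, the order of this error is known. We determine its leading constant, and show that it is attained when each user simply adds independent noise to her record. The records are independent points of the unit cube, the privacy level is fixed, and the number $N$ of users tends to infinity. For periodic Sobolev classes we obtain the exact minimax squared $L_2$ error, a private counterpart of Pinsker's theorem. We obtain the exact $L_1$ information loss for periodic analytic classes, and for trigonometric polynomials with $D$ coefficients when $D^2\log D=o(N)$. The last result also holds for the mutual information privacy metric of Agrawal and Aggarwal. All lower bounds apply to fully interactive protocols. The constants are values of a convex variational problem, for which we have no closed form. Under local differential privacy we bound them explicitly, and prove that they strictly exceed the usual Fisher information trace bound. The noise depends on $N$ and on the class, and we do not bound its variance.

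## 1. INTRODUCTION

A data collector who needs only the distribution of an attribute does not have to see its individual values. In the scheme of Agrawal and Srikant [2], a user with value $x_i$ releases $z_i=x_i+y_i$, where the noise $y_i$ has a public distribution. Agrawal and Aggarwal [1] gave metrics for this scheme. They measured privacy loss through mutual information, and information loss through the $L_1$ error of the reconstructed density. They then plotted one against the other for uniform and Gaussian noise. Their plots raise two questions:

- What is the best trade-off curve that any perturbing distribution can achieve?
- Could a method other than additive perturbation achieve a better one?

Most later work has used the stronger requirement of [8], now called local differential privacy. Under it, the squared $L_2$ error for $s$-smooth densities in dimension $d$ has optimal order $N^{-s/(s+d)}$ [3, 6, 7]. These results leave the constant undetermined, and their mechanisms release long randomized vectors. Duchi, Jordan and Wainwright [7] noted that Laplace noise added to the record gives a slower rate, and suggested that one must look beyond direct perturbation.

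Exact constants are known for finite alphabets [18, 22] and for regular parametric models [21]. Without privacy, they are known for Sobolev classes through the work of Pinsker [19], and for analytic functions [10]. We know of no exact constant for locally private density estimation over an infinite-dimensional smoothness class.

The paper is organized as follows. Sections 2 and 3 define the metrics and state the main theorems. In Section 4 we construct the noise and the reconstruction algorithm. Section 5 proves the matching lower bounds, and Section 6 estimates the constants. Section 7 contains the conclusions.

### 1.1 Contributions of this paper

We answer both questions asymptotically, for the periodic classes defined in Section 3. The optimal error is governed by the power spectra of the posterior densities that the privacy constraint permits. Additive noise attains it up to a factor $1+o(1)$. Thus vector reports, public randomness and repeated interaction do not improve even the leading constant.

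The lower bound is proved one transcript at a time. We bound the curvature of the log-posterior, and deduce that every value of the unknown density is at least as uncertain as a specific Gaussian variable. This controls the whole error distribution, and so gives the sharp constant in $L_1$ as well as in $L_2$.

Several ingredients come from earlier work. The product form of an interactive transcript is standard, and was recently used for private rate bounds in [14]. Fisher information trace bounds appear in [5]. Averaging a mechanism over symmetries is classical; see [17] for its use in local privacy. The filter and the Gaussian prior for Sobolev classes follow Pinsker [19].

## 2. QUANTIFICATION OF PRIVACY

The records $X_1,\dots,X_N$ are independent with density $f$ on $\Omega=[0,1)^d$. We extend functions on $\Omega$ periodically when convenient. For $k\in\mathbb Z^d$, write $e_k(x)=e^{2\pi i k\cdot x}$ and $c_k(f)=\int_\Omega f\bar e_k$. The Euclidean length of $k$ is $|k|$, and logarithms are natural.

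A *protocol* produces a transcript $T$ whose density given the records, with respect to some fixed probability measure, has the form

$$\prod_{i=1}^N q_i(t,x_i),\tag{1}$$

where each $q_i(t,\cdot)$ is a probability density on $\Omega$. This covers fully interactive protocols [11] whose messages are discrete or have densities. In these, a message is either public randomness or is computed by one user from her record, her own coins and the earlier messages. A user may speak many times. Collecting and normalizing the factors that belong to each user gives (1).

We consider two privacy constraints, with fixed $\varepsilon>0$ or $b>0$.

**(P1)** *Local differential privacy:* $q_i(t,x)\le e^\varepsilon q_i(t,x')$ for all $i,t,x,x'$.

**(P2)** *Mutual information privacy:* $\frac1N\sum_i I(X_i;T)\le b$ for every $f$ in the class under consideration.

An *additive perturbation* is a protocol with $T=(X_i+Y_i)_{i\le N}$. The $Y_i$ are independent draws from a density on $\mathbb R^d$, independent of the records, and the addition is ordinary addition in $\mathbb R^d$. For such a protocol, (P2) says that the privacy loss of [1] is at most $1-e^{-b}$.

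If $f$ is uniform, $q_i(t,\cdot)$ is the posterior density of $X_i$. This suggests the following definition. A *design* is a random probability density $q$ on $\Omega$. It is *admissible* under (P1) if $\sup q\le e^\varepsilon\inf q$ always, and under (P2) if $E\int q\ln q\le b$. Its *spectrum* is

$$w_k=E|c_k(q)|^2,\qquad k\ne0 .$$

Let $\mathcal W$ be the set of spectra of admissible designs. We call a set $\Lambda\subset\mathbb Z^d\setminus\{0\}$ a *band* if it is finite, nonempty and symmetric.

**LEMMA 2.1.**

*(a) The set $\mathcal W$ is convex and contains $0$. On any band, every $w\in\mathcal W$ agrees with the spectrum of an admissible design that takes finitely many values.*

*(b) There is $\kappa>0$, depending only on $\varepsilon$ or $b$, such that for every band $\Lambda$ some $w^\Lambda\in\mathcal W$ equals $\kappa/|\Lambda|$ on $\Lambda$.*

*(c) Under (P1), every $w\in\mathcal W$ satisfies $\sum_{k\ne0}w_k\le v$, where $v=\sinh^2(\varepsilon/2)$.*

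PROOF. (a) Mixtures of admissible designs are admissible, and so is $q\equiv1$. The mean of an integrable random vector in a finite-dimensional space is a finite convex combination of its values. Apply this to $(|c_k(q)|^2)_{k\in\Lambda}$, with $\int q\ln q$ appended under (P2).

(b) Take $q(x)=1+h\cos(2\pi k\cdot x)$ with $k$ uniform on $\Lambda$. Put $h=\tanh(\varepsilon/2)$ under (P1). Under (P2), put $h=\min(1,\sqrt{2b})$ and use $\int q\ln q\le\int(q-1)^2$. Then $\kappa=h^2/2$.

(c) Let $\alpha=\inf q$. Since $(1-\alpha)(e^\varepsilon\alpha-1)\le(e^\varepsilon-1)^2/(4e^\varepsilon)=v$, we have

$$0\le\int(q-\alpha)(e^\varepsilon\alpha-q)=(1-\alpha)(e^\varepsilon\alpha-1)-\int(q-1)^2\le v-\sum_{k\neq0}|c_k(q)|^2.\tag{2}$$

Take expectations. ∎

## 3. QUANTIFICATION OF INFORMATION LOSS

Following [1], the *information loss* of an estimate $\hat f$ is $\frac12E\|\hat f-f\|_1$. We also consider the squared error $E\|\hat f-f\|_2^2$. Fix $s,L,r>0$, and define three classes of probability densities on $\Omega$:

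$$\begin{aligned}
\mathcal B(K)&=\{f:\ c_k(f)=0\text{ for }|k|>K\},\\
\mathcal A(r,L)&=\{f:\ |c_k(f)|\le Le^{-r|k|}\text{ for }k\ne0\},\\
\mathcal S(s,L)&=\Big\{f:\ \sum_k|k|^{2s}|c_k(f)|^2\le L\Big\}.
\end{aligned}$$

These are the band-limited, analytic and Sobolev classes. The first is a translation invariant counterpart of the histogram model in [1].

The *optimal* loss over a class is the infimum, over protocols that obey the privacy constraint and over estimates, of the supremum of the loss over the class. The *optimal additive* loss is defined in the same way, using only additive perturbations.

Define the profiles $\varphi_\infty(\xi)=\mathbf 1\{|\xi|\le1\}$ and $\varphi_s(\xi)=(1-|\xi|^s)_+$ on $\mathbb R^d$. For either profile and $K\ge 1$, put

$$A(\varphi,K)=\inf_{w\in\mathcal W}\ \sum_{k\ne0}\frac{\varphi(k/K)^2}{w_k},\tag{3}$$

omitting terms with zero numerator. This is a convex minimization problem, and it does not involve $N$.

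**THEOREM 3.1.** *Fix $d$ and either (P1) or (P2). Let $K=K(N)\ge1$ satisfy $K^{2d}\ln(K+1)=o(N)$. Over $\mathcal B(K)$, the optimal information loss and the optimal additive information loss both equal*

$$(1+o(1))\sqrt{\frac{A(\varphi_\infty,K)}{2\pi N}}.$$

For fixed $K$ and varying $b$, this is the optimal version, for large $N$, of the trade-off curve studied in [1].

**THEOREM 3.2.** *Fix $d$ and assume (P1). For each profile, the limit $a(\varphi)=\lim_{K\to\infty}A(\varphi,K)/K^{2d}$ exists and is positive and finite. Moreover:*

*(a) Over $\mathcal S(s,L)$, the optimal squared error and the optimal additive squared error both equal*

$$(1+o(1))\Big(1+\frac sd\Big)\Big(\frac ds\Big)^{\frac s{s+d}}L^{\frac d{s+d}}\Big(\frac{a(\varphi_s)}N\Big)^{\frac s{s+d}}.$$

*(b) Over $\mathcal A(r,L)$, the optimal information loss and the optimal additive information loss both equal*

$$(1+o(1))\sqrt{\frac{a(\varphi_\infty)}{2\pi N}}\,\Big(\frac{\ln N}{2r}\Big)^d.$$

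Lemma 2.1(b) gives $A(\varphi,K)=O(K^{2d})$. Under (P1), Lemma 2.1(c) and the Cauchy–Schwarz inequality give $A(\varphi,K)\ge(\sum_{k\ne0}\varphi(k/K))^2/v$. The existence of the limit is proved in the appendix, using only Lemma 2.1.

We will use the quantity

$$R_N(L)=\inf_{K\ge1}\Big[LK^{-2s}+\frac{A(\varphi_s,K)}N\Big].$$

Since $A(\varphi_s,K)\sim a(\varphi_s)K^{2d}$, elementary minimization shows that $R_N(L)$ is asymptotic to the expression in Theorem 3.2(a). It remains to prove upper bounds for additive perturbations and lower bounds for all protocols.

## 4. AN ADDITIVE PERTURBATION FOR OPTIMAL RECONSTRUCTION

### 4.1 Derivation of the Perturbing Distribution

A design is a mixture, and the collector needs to know which component each user drew. We store this index in the high-order digits of the noise, and use the fractional part to carry the design.

Fix a band $\Lambda$, an element of $\mathcal W$ and a number $\lambda\in(0,1)$. By Lemma 2.1(a), realize that element on $\Lambda$ by a design with finitely many values. Replace each value $q$ by $1+\lambda(q-1)$. Call the resulting densities $q^{1},\dots,q^{m}$, their probabilities $\pi_1,\dots,\pi_m$, and the resulting spectrum $w$. On $\Lambda$, this is $\lambda^2$ times the original spectrum.

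The replacement leaves some privacy to spare. Under (P1), the ratio of any two values of $q^j$ is at most $1-\lambda+\lambda e^\varepsilon<e^\varepsilon$. Under (P2), convexity gives $\sum_j\pi_j\int q^j\ln q^j\le\lambda b$. Hence there is $\eta>0$ such that the design is admissible at level $\varepsilon-\eta$, or $b-\eta$, respectively.

Draw $J$ from $\pi$, and then $V\in\Omega$ from $q^J$. Independently draw $U\in\mathbb Z^d$ with probabilities $p(n)\propto e^{-\eta\|n\|_\infty}$. Let $u_1$ be the first coordinate vector and $M$ a positive integer. The noise is

$$Y=V+U+MJu_1.\tag{4}$$

**THEOREM 4.1.** *For every $M$, the perturbation (4) satisfies the chosen privacy constraint. Under (P2), it does so for every data density $f$.*

PROOF. The density of $Y$ is

$$g(y)=\sum_j\pi_j\,q^j(y)\,p(\lfloor y\rfloor-Mju_1).$$

For $x,x'\in\Omega$, the vectors $\lfloor z-x\rfloor$ and $\lfloor z-x'\rfloor$ differ by at most one in each coordinate. Under (P1), comparing the sums term by term gives $g(z-x)\le e^{\varepsilon-\eta}e^\eta g(z-x')$.

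For (P2), write $X+V=S+\Delta$ with $S\in\Omega$ and $\Delta\in\{0,1\}^d$. Then $Z=X+Y$ is a function of $(J,S,U+\Delta)$. Given $X=x$, the pair $(J,S)$ has density $\pi_jq^j(s-x)$. Comparing it with the product of $\pi$ and the uniform distribution gives

$$I(X;J,S)\le\sum_j\pi_j\int q^j\ln q^j\le b-\eta.$$

Given $(X,J,S)$, the vector $\Delta$ is determined, and the law of $U+\Delta$ is at most $e^\eta p$. Therefore $I(X;U+\Delta\mid J,S)\le\eta$. The chain rule completes the proof. ∎

### 4.2 Reconstruction Algorithm

Given $\varphi$ and $K$, let $\Lambda=\{k\ne0:\varphi(k/K)>0\}$, and suppose that $w$ is positive on $\Lambda$.

1. For each report $Z_i$, let $S_i=Z_i \bmod 1$.
2. Let $\hat J_i\in\{1,\dots,m\}$ be the index $j$ for which $Mj$ is nearest to the first coordinate of $Z_i$.
3. For $k\in\Lambda$, compute
$$\hat c_k=\frac1{Nw_k}\sum_{i=1}^N\overline{c_k(q^{\hat J_i})}\ \overline{e_k(S_i)}.$$
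4. Return $\hat f=1+\sum_{k\in\Lambda}\varphi(k/K)\,\hat c_k\,e_k$.

The estimate is real and integrates to one. Replacing it by $\hat f_+/\int\hat f_+$ yields a density without increasing the $L_1$ error. Indeed, that error equals $2\int(\hat f-f)_+$, and the replacement does not exceed $\hat f_+$.

### 4.3 Error of the Reconstruction Algorithm

Write $A_w=\sum_{k\in\Lambda}\varphi(k/K)^2/w_k$. Let $f^K$ be the Fourier series of $f$ truncated to $|k|\le K$.

**THEOREM 4.2.** *Fix $N$, $K$, the design and $\eta'>0$. The following bounds hold when $M$ is large enough.*

*(a) If $\varphi=\varphi_\infty$, then for every density $f$,*

$$E\|\hat f-f^K\|_1\le\sqrt{\frac{2A_w}{\pi N}}+\frac{2A_w}N+\eta'.$$

*(b) If $\varphi=\varphi_s$, then for every $f\in\mathcal S(s,L)$,*

$$E\|\hat f-f\|_2^2\le LK^{-2s}+\frac{A_w}N+\eta'.$$

PROOF. As $M\to\infty$, the probability that some $\hat J_i$ differs from $J_i$ tends to zero uniformly in $f$. The losses are bounded independently of $M$ and $f$. So, at the cost of $\eta'$, we may use the true indices.

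Put $\psi_k=\overline{c_k(q^J)}\,\overline{e_k(S)}/w_k$. Since $E[\overline{e_k(S)}\mid J]=c_k(f)c_k(q^J)$, we have

$$E\psi_k=c_k(f),\qquad E|\psi_k|^2=1/w_k,\qquad|\psi_k|\le1/w_k .$$

The second identity does not depend on $f$. Part (b) follows from Parseval's identity and $1-\varphi_s(\xi)\le|\xi|^s$.

For (a), $\hat f(x)-1$ is the mean of $N$ independent copies of $\sum_{k\in\Lambda}\psi_ke_k(x)$. This variable has mean $f^K(x)-1$ and is bounded by $A_w$. Its variance $\sigma(x)^2$ satisfies $\int\sigma^2\le A_w$.

We use the mean central limit theorem [9]. For independent, identically distributed, centered variables $W_i$ of variance $\sigma^2$, the Wasserstein distance between $N^{-1/2}\sum_iW_i$ and $\mathcal N(0,\sigma^2)$ is at most $E|W_1|^3/(\sigma^2\sqrt N)$. Hence

$$E|\hat f(x)-f^K(x)|\le\sigma(x)\sqrt{\frac2{\pi N}}+\frac{2A_w}N.$$

Integrate over $x$ and use $\int\sigma\le\sqrt{A_w}$. ∎

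Take $\lambda$ close to one and a design close to optimal in (3). Then $A_w$ is arbitrarily close to $A(\varphi,K)$.

In Theorem 3.1 we have $f^K=f$ and $A(\varphi_\infty,K)=o(N)$, so part (a) proves the upper bound there. Part (b) gives the upper bound $R_N(L)$ for Theorem 3.2(a). For Theorem 3.2(b), take $K=(1+\delta)\ln N/(2r)$. Then $\|f-f^K\|_1=o(N^{-1/2})$ uniformly over the class. Apply part (a) and let $\delta\to0$.

## 5. LOWER BOUNDS FOR ARBITRARY PROTOCOLS

Throughout this section, $\zeta$ is a standard normal variable and $\Phi$ is its distribution function.

### 5.1 Spread of the Posterior Distribution

**LEMMA 5.1.** *Let a probability measure $\mu$ on a finite-dimensional space have density $\exp(-H(\theta)/2+C(\theta))$, where $H$ is a positive definite quadratic form and $C$ is convex. Let $l$ be a nonzero linear functional, and put $\sigma^2=\sup_{\theta\ne0} l(\theta)^2/H(\theta)$. Then for all real $a$ and all $y\geq0$,*

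$$\mu(|l(\theta)-a|>\sigma y)\ge P(|\zeta|>y).$$

PROOF. Translating $\theta$ changes $C$ only by a translation and an affine term, so we may assume $a=0$. Write $\theta=z\theta_0+\theta'$, where $l(\theta_0)=1$, $l(\theta')=0$, and $\theta_0$ is $H$-orthogonal to the kernel of $l$. Then $H(\theta)=z^2/\sigma^2+H(\theta')$.

Integrating out $\theta'$ shows that $z=l(\theta)$ has density $e^{-z^2/2\sigma^2}g(z)$. Here $g$ is convex, being an integral of exponentials of convex functions. So $g(z)+g(-z)$ is nondecreasing for $z\ge0$. The density of $|z|$ relative to that of $\sigma|\zeta|$ is therefore nondecreasing, which proves the claim. ∎

We also need the isoperimetric inequality of Bakry and Ledoux [4]. Let $\gamma$ be the standard Gaussian measure of a Euclidean space with unit ball $B$. If a probability measure $\mu$ has a log-concave density with respect to $\gamma$, then for every compact set $G_0$ and every $\varrho>0$,

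$$\mu(G_0+\varrho B)\ge\Phi\big(\Phi^{-1}(\mu(G_0))+\varrho\big).\tag{5}$$

Now fix a band $\Lambda$ and numbers $\tau_k=\tau_{-k}>0$ for $k\in\Lambda$. Let $\Theta$ be the space of real trigonometric polynomials with frequencies in $\Lambda$, with the Euclidean norm

$$\|\theta\|_\tau^2=\sum_{k\in\Lambda}|c_k(\theta)|^2/\tau_k.$$

Let $\gamma$ and $B$ be its standard Gaussian measure and unit ball. Under $\gamma$ we have $E|c_k(\theta)|^2=\tau_k$. Define

$$\Psi(w,\tau)=\sum_{k\in\Lambda}\frac{\tau_k}{1+Nw_k\tau_k}.$$

This is nonincreasing in $w$, and $\Psi(cw,\tau)\ge\Psi(w,\tau)/c$ for $c\ge1$.

**THEOREM 5.1.** *Let $\mathcal F$ be a class of densities, $p\in\{1,2\}$ and $0<\delta<1/4$. Let $G_0\subset\Theta$ be compact with $\gamma(G_0)\ge1-\delta$. Suppose that every $\theta$ in $G=G_0+\delta^{-1}B$ satisfies $\|\theta\|_\infty\le\delta$ and $1+\theta\in\mathcal F$. Then every protocol obeying the chosen constraint, and every estimate $\hat f$, satisfy*

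$$\sup_{f\in\mathcal F}E\|\hat f-f\|_p^p\ \ge\ \rho(\delta)\,E|\zeta|^p\inf_{w\in\mathcal W}\Psi(w,\tau)^{p/2},$$

*where $\rho(\delta)$ depends only on $\delta$ and tends to $1$ as $\delta\to0$.*

PROOF. Put $f=1+\theta$, with $\theta$ drawn from $\gamma$ conditioned on $G$. We bound the Bayes risk. Write $q_i$ for $q_i(t,\cdot)$. By (1), the likelihood of a transcript $t$ is $\prod_i(1+\int q_i\theta)$. Let $\mu_t$ be the posterior, and let $\mathcal E=\{t:\mu_t(G_0)\ge1/2\}$. Since $P(\theta\notin G_0)\le\delta$, Markov's inequality gives $P(\mathcal E)\ge1-2\delta$.

*Step 1: Extending the posterior.* Let $\ell(y)=\ln(1+y)$ for $y\ge-\delta$, and continue $\ell$ along its tangent for $y<-\delta$. Then $\ell$ is concave, and $\ell(y)+y^2/(2(1-\delta)^2)$ is convex. Define a probability measure on all of $\Theta$ by

$$d\tilde\mu_t\ \propto\ \exp\Big(\sum_i\ell\big(\textstyle\int q_i\theta\big)\Big)\,d\gamma.$$

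On $G$ we have $|\int q_i\theta|\le\delta$, so $\mu_t$ is $\tilde\mu_t$ conditioned on $G$.

Let $t\in\mathcal E$, and write $\tilde\mu_t(G_0)=\Phi(z)$. By (5),

$$\Phi(z+\delta^{-1})\le\tilde\mu_t(G)\le2\Phi(z).$$

The ratio $\Phi(z+\delta^{-1})/\Phi(z)$ is nonincreasing in $z$, because $\Phi$ is log-concave. At $z=-1$ it exceeds $2$. Hence $z>-1$, and

$$\tilde\mu_t(G)\ge\Phi(\delta^{-1}-1)\ge1-\delta.\tag{6}$$

*Step 2: The error at one point.* Lemma 5.1 applies to $\tilde\mu_t$ with

$$H_t(\theta)=\|\theta\|_\tau^2+(1-\delta)^{-2}\sum_i\Big(\int q_i\theta\Big)^2$$

and the functional $l(\theta)=\theta(x)$. Put $\sigma_t(x)^2=\sup_{\theta\neq0}\theta(x)^2/H_t(\theta)$. By (6), for $t\in\mathcal E$,

$$\mu_t\big(|1+\theta(x)-\hat f(x)|>\sigma_t(x)y\big)\ge P(|\zeta|>y)-\delta .$$

Let $m_p(\delta)=\int_0^\infty py^{p-1}(P(|\zeta|>y)-\delta)_+\,dy$, which tends to $E|\zeta|^p$ as $\delta\to0$. Integrating over $y$, $x$ and $t$ shows that the Bayes risk is at least

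$$(1-2\delta)\,m_p(\delta)\,E\Big[\int_\Omega\sigma_T(x)^p\,dx\ \Big|\ \mathcal E\Big].\tag{7}$$

*Step 3: Averaging over the point.* Define a design $\tilde q$ as follows: draw $T$ conditioned on $\mathcal E$, draw $i$ uniformly, and output $q_i(T,\cdot)$. Let $\tilde w$ be its spectrum. Put

$$\beta_k=\frac1{\tau_k^{-1}+N(1-\delta)^{-2}\tilde w_k},\qquad\Sigma=\sum_{k\in\Lambda}\beta_k,\qquad\theta_x=\sum_{k\in\Lambda}\beta_k\,\overline{e_k(x)}\,e_k\in\Theta.$$

Then $\theta_x(x)=\Sigma$, so $\sigma_t(x)^2\ge\Sigma^2/H_t(\theta_x)$. By Parseval's identity,

$$E\Big[\int_\Omega H_T(\theta_x)\,dx\ \Big|\ \mathcal E\Big]=\sum_{k\in\Lambda}\beta_k^2\big(\tau_k^{-1}+N(1-\delta)^{-2}\tilde w_k\big)=\Sigma .$$

Jensen's inequality for $y\mapsto y^{-p/2}$ now shows that the conditional expectation in (7) is at least

$$\Sigma^{p/2}=\Psi\big((1-\delta)^{-2}\tilde w,\tau\big)^{p/2}.\tag{8}$$

*Step 4: Using the privacy constraint.* Put $\lambda=(1-\delta)(1-2\delta)/(1+\delta)$. We claim that $\lambda\tilde w\in\mathcal W$. Under (P1) the design $\tilde q$ is admissible, so this follows from Lemma 2.1(a).

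Under (P2), fix $f=1+\theta$ with $\theta\in G$. Given $T=t$, the record $X_i$ has density $q_if/c$, where $c=\int q_if\le1+\delta$. Let $\chi(y)=y\ln y-y+1\ge0$. The divergence of this density from $f$ is

$$\int f\chi(q_i/c)\ \ge\ (1-\delta)\Big(\frac1c\int q_i\ln q_i+\chi(1/c)\Big)\ \ge\ \frac{1-\delta}{1+\delta}\int q_i\ln q_i.$$

The expectation of the left side over $T$ is $I(X_i;T)$. Average over $i$ and $\theta$, and then condition on $\mathcal E$. Since $\int q_i\ln q_i\ge0$, we obtain $E\int\tilde q\ln\tilde q\le b/\lambda$. The design that uses $\tilde q$ with probability $\lambda$, and the uniform density otherwise, is therefore admissible. This proves the claim.

It follows that $\Sigma\ge\lambda(1-\delta)^2\inf_{w\in\mathcal W}\Psi(w,\tau)$. Combining this with (7) and (8) proves the theorem. ∎

### 5.2 Application to the Three Classes

Suppose $\Lambda\subset\{|k|\le K\}$. We use the bounds

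$$E_\gamma\|\theta\|_\infty\le C_d\Big(\ln(K+1)\sum_k\tau_k\Big)^{1/2},\qquad\sup_{\theta\in B}\|\theta\|_\infty\le\Big(\sum_k\tau_k\Big)^{1/2}.\tag{9}$$

The first is the Salem–Zygmund bound [12, Chapter 6]. It holds because, by Bernstein's inequality, the supremum is at most twice the maximum over a grid of $O(K^d)$ points. The second is the Cauchy–Schwarz inequality. In each argument below we fix $\delta$, let $N\to\infty$, and then let $\delta\to0$.

**Lower bound in Theorem 3.1.** Take $\Lambda=\{0<|k|\le K\}$ and $\tau_k=|\Lambda|/(\delta\kappa N)$. Both quantities in (9) tend to zero. So $G_0=\{\|\theta\|_\infty\le\delta/2\}$ satisfies the assumptions of Theorem 5.1 for large $N$. For $w\in\mathcal W$, we have $(w+\delta w^\Lambda)/(1+\delta)\in\mathcal W$, and hence

$$\Psi(w,\tau)=\frac1N\sum_{k\in\Lambda}\frac1{w_k+\delta w_k^\Lambda}\ge\frac{A(\varphi_\infty,K)}{(1+\delta)N}.$$

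Apply Theorem 5.1 with $p=1$, and note that $\frac12E|\zeta|=1/\sqrt{2\pi}$. ∎

**Lower bound in Theorem 3.2(b).** Use the same prior with $K=(1-\delta)\ln N/(2r)$, and take $G_0=\{\|\theta\|_\infty\le N^{-1/2+\delta/4}\}$. By (9), $\gamma(G_0)\to1$. For large $N$, every $\theta\in G$ satisfies

$$|c_k(\theta)|\le\|\theta\|_\infty\le2N^{-1/2+\delta/4}\le\min(\delta,Le^{-rK}).$$

Thus $1+\theta\in\mathcal A(r,L)$. The preceding calculation applies, with $A(\varphi_\infty,K)\sim a(\varphi_\infty)K^{2d}$. ∎

**Lower bound in Theorem 3.2(a).** Pinsker's prior depends on the spectrum, while we need one prior for all protocols. We obtain it from a minimax argument.

Put $K_N=N^{1/(2s+2d)}$, $L'=(1-\delta)L$ and $\Lambda=\{0<|k|\le C_0K_N\}$. Let $\mathcal T$ be the compact convex set of symmetric $\tau\ge0$ on $\Lambda$ with

$$\sum_k|k|^{2s}\tau_k\le L',\qquad\tau_k\le C_1K_N^{-s-d}|k|^{-s}.\tag{10}$$

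The constants $C_0$ and $C_1$ are chosen below, independently of $N$.

Given $w\in\mathcal W$, let $w'=(w+\delta w^\Lambda)/(1+\delta)\in\mathcal W$. For $1\le K\le C_0K_N$, consider

$$\tau_k=\frac{((K/|k|)^s-1)_+}{Nw'_k}.$$

The sum $\sum_k|k|^{2s}\tau_k$ is continuous in $K$ and vanishes at $K=1$. At $K=C_0K_N$, keep only the terms with $K/4\le|k|\le K/2$. By Lemma 2.1(c) and the Cauchy–Schwarz inequality, they contribute at least

$$c\,\frac{K^{2s+2d}}{Nv}=c\,\frac{C_0^{2s+2d}}v$$

for large $N$, where $c>0$ depends only on $s$ and $d$. Choose $C_0$ so that this exceeds $L$. We can then choose $K$ so that the sum equals $L'$. Since $w'_k\ge\delta\kappa/(2|\Lambda|)$, the second condition in (10) holds for a constant $C_1$ independent of $w$. Thus $\tau\in\mathcal T$.

Write $\varphi_k=\varphi_s(k/K)$. Direct substitution gives

$$\frac{\tau_k}{1+Nw'_k\tau_k}=\frac{\varphi_k}{Nw'_k}=\frac{\varphi_k^2}{Nw'_k}+K^{-2s}|k|^{2s}\tau_k.$$

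Summing over $k$ yields $\Psi(w',\tau)\ge R_N(L')$. Since $w\le(1+\delta)w'$, we get $\Psi(w,\tau)\ge R_N(L')/(1+\delta)$.

The function $\Psi$ is continuous, convex in $w$ and concave in $\tau$. Sion's minimax theorem [20] therefore provides a single $\tau\in\mathcal T$ with

$$\inf_{w\in\mathcal W}\Psi(w,\tau)\ge\frac{R_N(L')}{1+\delta}.$$

Delete from $\Lambda$ the frequencies where this $\tau$ vanishes.

It remains to check the assumptions of Theorem 5.1. By (10),

$$\sum_k\tau_k=O(K_N^{-s}),\qquad\max_k|k|^{2s}\tau_k=O(K_N^{-d}).$$

Let $|\theta|_s^2=\sum_k|k|^{2s}|c_k(\theta)|^2$. Under $\gamma$, this has mean at most $L'$ and variance $2\sum_k(|k|^{2s}\tau_k)^2=o(1)$. On $B$ it is at most $\max_k|k|^{2s}\tau_k=o(1)$. Together with (9), this shows that

$$G_0=\{\|\theta\|_\infty\le\delta/2,\ |\theta|_s^2\le(1-\delta/2)L\}$$

satisfies the assumptions for large $N$. Theorem 5.1 with $p=2$ completes the proof. ∎

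## 6. EVALUATION OF THE CONSTANTS

In this section we assume (P1). Using only the trace constraint $\sum_k w_k\le v$ in (3) would give the constant $(\int\varphi)^2/v$. On large finite alphabets, the corresponding bound is asymptotically attained [22]. For smooth densities it is not.

The reason is that equality in (2) forces $q$ to take only two values, as in the staircase mechanisms of [13]. The jumps of such a function place some of its spectrum at high frequencies, which the reconstruction does not use. We quantify this by a version of the triangle inequality for covariances of two-valued processes [15].

**THEOREM 6.1.** *Let $\omega(\xi)=1+\frac12\cos(\pi\xi_1/2)\,(1-\cos(\pi\xi_1/2))$. For either profile,*

$$\frac{(\int\varphi)^2}{v}<\frac{(\int\varphi\sqrt\omega)^2}{v}\le a(\varphi)\le\min\left\{\frac{\pi^2}8\,\frac{(\int\varphi)^2}{\tanh^2(\varepsilon/2)},\ \Big(\frac{\pi^2}2\Big)^d\frac{\int\varphi^2}v\right\}.$$

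PROOF. Let $q$ be a value of an admissible design, with $\alpha=\inf q$, and put $h=u_1/(4K)$. All values of $q$ lie in $[\alpha,e^\varepsilon\alpha]$, so

$$(q(x+h)-q(x))\,(q(x)-q(x-h))\le(q(x)-\alpha)(e^\varepsilon\alpha-q(x)).$$

Integrate over $x$, use (2), and take expectations. With $y_k=\cos(\pi k_1/2K)$, this gives

$$\sum_{k\ne0}w_k\,\big(1+2y_k(1-y_k)\big)\le v .$$

Add one quarter of this inequality to three quarters of $\sum_kw_k\le v$. The result is $\sum_kw_k\,\omega(k/K)\le v$. Since $\omega\ge0$ everywhere, the Cauchy–Schwarz inequality gives

$$A(\varphi,K)\ge\frac1v\Big(\sum_{k\ne0}\varphi(k/K)\sqrt{\omega(k/K)}\Big)^2.$$

Let $K\to\infty$. The first inequality of the theorem is strict because $\omega>1$ almost everywhere on the unit ball.

For the first upper bound, take $q(x)=1+\tanh(\varepsilon/2)\operatorname{sign}\cos(2\pi k\cdot x)$, with $k\ne0$ drawn with probability proportional to $\varphi(k/K)$. The fundamental frequencies alone give

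$$w_k\ge\frac8{\pi^2}\tanh^2(\varepsilon/2)\,\frac{\varphi(k/K)}{\sum_{l\ne0}\varphi(l/K)}.$$

Substitute this in (3).

For the second, divide $\Omega$ into $m^d$ equal cubes, where $m=\lceil2K\rceil$. Choose $\lfloor m^d/(e^\varepsilon+1)\rfloor$ of them uniformly at random. Let $q$ be proportional to $e^\varepsilon$ on the chosen cubes and to $1$ elsewhere. Then $\int(q-1)^2\to v$ as $K\to\infty$. The values on the cubes are exchangeable, so their nonzero discrete frequencies all have the same expected power. Hence, for $0<|k|\le K$,

$$w_k=(1+o(1))\frac v{m^d}\prod_{j=1}^d\Big(\frac{\sin(\pi k_j/m)}{\pi k_j/m}\Big)^2\ge(1+o(1))\frac v{m^d}\Big(\frac4{\pi^2}\Big)^d.$$

Substituting in (3) gives the bound. ∎

Thus $a(\varphi)$ has order $1/\sinh^2(\varepsilon/2)$ for all $\varepsilon$, up to factors depending only on $d$ and the profile. At high privacy the bounds are close. For example, let $d=1$ and $\varphi=\varphi_\infty$. On $[-1,1]$, the function $\omega-1$ lies in $[0,1/8]$ and has mean $1/\pi-1/4$. So the mean of $\sqrt\omega$ exceeds $1.033$.

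**OBSERVATION 6.1.** *Assume (P1), and let $d=1$, $K\to\infty$ and $K^2\ln K=o(N)$. The optimal information loss over $\mathcal B(K)$ is $(c(\varepsilon)+o(1))K/\sqrt N$, where*

$$\frac{0.82}{\sinh(\varepsilon/2)}\le c(\varepsilon)\le\frac{0.89}{\tanh(\varepsilon/2)}.$$

## 7. CONCLUSIONS AND SUMMARY

We determined the leading constant of the optimal reconstruction error under local differential privacy for periodic Sobolev, analytic and band-limited classes. For band-limited classes we did the same under the mutual information metric of [1]. In each case, adding independent noise to the record is asymptotically as accurate as any fully interactive protocol.

Three questions remain open. We have no closed form for $a(\varphi)$. We have not determined the exact $L_1$ constant for classes of finite smoothness. Finally, our noise is spread over a very wide range, and we do not know how close noise of a prescribed variance can come to the optimal constant. A bound on the variance is the usual concern when additive noise is used to answer a single query [16].

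## 8. REFERENCES

[1] D. Agrawal and C. C. Aggarwal. On the design and quantification of privacy preserving data mining algorithms. In *PODS*, 2001.

[2] R. Agrawal and R. Srikant. Privacy-preserving data mining. In *SIGMOD*, 2000.

[3] M. Albert, J. Chevallier, B. Laurent, and O. Sacko. Minimax density estimation in the adversarial framework under local differential privacy. arXiv:2403.18357, 2024.

[4] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

[5] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

[6] C. Butucea, A. Dubois, M. Kroll, and A. Saumard. Local differential privacy: Elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli*, 26, 2020.

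[7] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and minimax bounds: Sharp rates for probability estimation. arXiv:1305.6000, 2013.

[8] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[9] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

[10] E. Guerre and A. B. Tsybakov. Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probability Theory and Related Fields*, 112, 1998.

[11] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

[12] J.-P. Kahane. *Some Random Series of Functions*. Cambridge University Press, second edition, 1985.

[13] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

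[14] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[15] B. McMillan. History of a problem. *Journal of the Society for Industrial and Applied Mathematics*, 3, 1955.

[16] Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62, 2016.

[17] S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319, 2026.

[18] H.-Y. Park, S.-H. Nam, and S.-H. Lee. Exactly optimal and communication-efficient private estimation via block designs. *IEEE Journal on Selected Areas in Information Theory*, 5, 2024.

[19] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 1980.

[20] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

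[21] L. Steinberger. Efficiency in local differential privacy. *Annals of Statistics*, 52, 2024.

[22] M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electronic Journal of Statistics*, 13, 2019.

## APPENDIX

### A. EXISTENCE OF THE LIMIT

**PROPOSITION A.1.** *Under (P1), $A(\varphi,K)/K^{2d}$ converges as $K\to\infty$, for either profile.*

PROOF. Let $a$ be the limit inferior, which is finite, and fix $0<\eta<1/2$. Put

$$F(\xi)=\prod_{j=1}^d\Big(\frac{\sin\pi\xi_j}{\pi\xi_j}\Big)^2,$$

so that $\sum_{k\in\mathbb Z^d}F(\xi-k)=1$ for every $\xi$. Choose $R$ such that, for every $\xi$, the terms with $|k-\xi|\le R$ contribute at least $1-\eta$. Then choose $K_0\ge R/\eta^2$ and an admissible design $q$ whose spectrum satisfies

$$\sum_{k\ne0}\frac{\varphi(k/K_0)^2}{w_k}\le(a+\eta)K_0^{2d}.$$

For large $K$, put $m=\lceil(1+\eta)K/K_0\rceil$, and divide $\Omega$ into $m^d$ equal cubes. Draw $q$ once, and draw an independent uniform shift $S_j\in\Omega$ for each cube $j$. On cube $j$, set $q'(x)=q(mx+S_j)$. Then $q'$ is a density whose values are values of $q$, so this design is admissible.

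Given $q$, the contributions of the cubes to $c_l(q'-1)$ are independent and centered. Expanding $q-1$ in its Fourier series gives the spectrum

$$w'_l=m^{-d}\sum_{k\ne0}w_k\,F(l/m-k),\qquad l\ne0 .$$

Suppose $|l|\ge\eta mK_0$ and $|k-l/m|\le R$. Then $|k-l/m|\le\eta|l|/m$. Hence $k\ne0$ and

$$\frac{|k|}{K_0}\le\frac{(1+\eta)|l|}{mK_0}\le\frac{|l|}K.$$

Both profiles are radially nonincreasing, so $\varphi(k/K_0)\ge\varphi(l/K)$. Applying the Cauchy–Schwarz inequality to the terms with $|k-l/m|\le R$ yields

$$\frac{\varphi(l/K)^2}{w'_l}\le\frac{m^d}{(1-\eta)^2}\sum_{k\ne0}F(l/m-k)\,\frac{\varphi(k/K_0)^2}{w_k}.$$

For each $k$ we have $\sum_lF(l/m-k)=m^d$. So the frequencies $|l|\ge\eta mK_0$ contribute at most $(1-\eta)^{-2}(a+\eta)(mK_0)^{2d}$ to the sum in (3).

The remaining nonzero frequencies form a band $\Lambda$ of size $O((\eta mK_0)^d)$. Use the spectrum $(1-\eta)w'+\eta w^\Lambda\in\mathcal W$. The frequencies in $\Lambda$ then contribute at most $|\Lambda|^2/(\eta\kappa)\le C\eta(mK_0)^{2d}$, where $C$ depends only on $d$ and $\varepsilon$. Since $mK_0/K\to1+\eta$, we conclude that

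$$\limsup_{K\to\infty}\frac{A(\varphi,K)}{K^{2d}}\le(1+\eta)^{2d}\Big(\frac{a+\eta}{(1-\eta)^3}+C\eta\Big).$$

Letting $\eta\to0$ completes the proof. ∎
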